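# On the number of cutting plane rounds for network design arc sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Rajan separate the residual capacity inequalities of capacitated network design in linear time. We show that the usual cutting plane loop is not polynomial with their algorithm, nor with any other algorithm that sees only the data and current point of one arc and returns violated residual capacity or c–strong inequalities. Take any such algorithm, possibly randomized, that returns at most $2^\ell$ cuts per call. There is a unit–demand instance with existing capacities, of size polynomial in $\ell$, on which $2^\ell$ rounds achieve at most a $2^{-\ell}$ fraction of the attainable improvement of the bound, with probability at least $1-2^{-\ell}$. The linear programs in these rounds have unique optimal solutions, and no cut is discarded. For integer data, $n$ commodities and a fixed facility size $C\ge 3$, the algorithm of Atamtürk and Rajan reaches any bound given by $D$ inequalities in $O(Dn^{C-2})$ rounds. This is tight for $D=1$. If the LP solver may return any optimal vertex, then every deterministic separation algorithm of the above kind needs $\Omega(n^{C-2})$ cuts.

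## 1. Introduction

In multicommodity capacitated network design, commodities $N=\{1,\dots,n\}$ with demands $d_i$ are routed through a directed network whose arc capacities can be increased in multiples of a facility size $C$. Let $x_{ia}\in[0,1]$ be the fraction of commodity $i$ on arc $a$, and let $y_a\ge0$ be the number of facilities installed on $a$. The linear programming relaxation $\mathrm{LP}_0$ minimizes a nonnegative cost $\sum g_{ia}x_{ia}+\sum h_ay_a$ subject to flow conservation and, for each arc, a constraint

$$\sum_{i\in N}d_ix_i\le B+Cy. \tag{1}$$

Here $B$ is the existing capacity, and the arc index is suppressed. An arc is *fixed* if $y=0$ is imposed, and *expandable* otherwise. We assume that the demands are positive integers, that $C\ge2$ is an integer, and that $B$ is an integer on expandable arcs. For a vector $v$ we write $v(S)=\sum_{i\in S}v_i$.

The solutions of (1) with $y\in\mathbb Z$ form the *splittable flow arc set* $\mathcal F_S$ if $x\in[0,1]^n$, and the *unsplittable flow arc set* $\mathcal F_U$ if $x\in\{0,1\}^n$. For $S\subseteq N$ define integers $\eta$ and $\rho$ by $d(S)-B=(\eta-1)C+\rho$ and $1\le\rho\le C$. We consider the inequalities

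$$\sum_{i\in S}d_i(1-x_i)\ge R(\eta-y),\qquad R\in\{1,\dots,\rho\}. \tag{2}$$

A point with $x\in[0,1]^n$ that satisfies (1) can violate (2) only if

$$\eta-1<y<\eta. \tag{3}$$

Indeed, (2) is trivial for $y\ge\eta$. For $y\le\eta-1$, its left side is at least $d(S)-B-Cy=\rho+C(\eta-1-y)\ge R(\eta-y)$. In particular, (2) is valid for $\mathcal F_S$.

The choice $R=\rho$ gives the *residual capacity inequalities* of Magnanti et al. [11], which describe $conv(\mathcal F_S)$ together with (1) and the bounds (see also [1]). For unit demands, $R=1$ gives the *c–strong inequalities* of Brockmüller et al. [3]. Unit demands also imply $conv(\mathcal F_U)=conv(\mathcal F_S)$, since each slice with integer $y$ is an integral polytope. In that case (2) includes every facet of $conv(\mathcal F_U)$ that an LP solution can violate. It thus includes the facet–defining $k$–split c–strong and lifted cover cuts of [1].

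We study the following loop. In round $t=0,1,\dots$ an optimal vertex of $\mathrm{LP}_t$ is computed, and a separation algorithm is called on every expandable arc. All returned inequalities are added to obtain $\mathrm{LP}_{t+1}$. Let $\zeta_t$ be the value of $\mathrm{LP}_t$, and let $\zeta^*$ be the value with all residual capacity inequalities added.

A *separation algorithm* receives the data $(d,B,C)$ and the point $(\bar x,\bar y)$ of one arc. It returns a list, possibly empty, of inequalities (2) violated by that point. Its running time is unrestricted.

### Related work & contributions of this paper

Atamtürk and Rajan [1, Sect. 2.2] prove that if a point satisfying (1) and the bounds violates some residual capacity inequality, then it violates the one for

$$T=\{i\in N:\bar x_i>\bar y-\lfloor\bar y\rfloor\}.$$

We call the resulting linear–time procedure the *threshold algorithm*. They use it in the loop above, and they observe that the number of cuts grows with the facility size. Chen et al. [4] give an exact separation algorithm for unsplittable flow arc sets.

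Linear time is optimal for a single call. What could still be improved is the choice of cuts, for example by scaling violations differently, by returning many cuts, or by randomizing. This paper bounds what such changes can achieve.

The loop is Kelley's method [9]. The ellipsoid method computes $\zeta^*$ in polynomial time [7], but this gives no bound for the loop; see the discussion in Dadush et al. [6]. Nemirovski's example [12, Sect. 3.3.2] shows that Kelley's method can be exponentially slow on a nonpolyhedral convex problem. It uses a prescribed oracle and unfavorable choices among tied optima. Birge and Louveaux [2] compare iteration bounds for single and multiple cuts in stochastic programming. The closest positive result is due to Taghavi and Siegel [13]. They show that a point violates at most one parity inequality per check, and deduce that adaptive LP decoding needs only linearly many rounds.

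In Sect. 2 we consider bounded facility sizes. The threshold algorithm reaches any bound given by $D$ inequalities within $D\sum_{j\le C-2}\binom nj$ rounds. For $D=1$ we give an example with unique LP optima that attains this count with $n-1$ in place of $n$. If ties among optimal vertices may be broken unfavorably, every deterministic separation algorithm needs $\Omega(n^{C-2})$ cuts for fixed $C\ge3$.

Sect. 3 contains the main result, an exponential lower bound for *every* separation algorithm in the above sense. It needs no ties among LP optima. It allows randomization, exponentially many cuts per round, and a limited amount of arbitrary advice. The instances have unit demands, so the result applies to both arc sets. We know of no published lower bound of this generality for these inequalities.

Several of our tools are borrowed. The charging argument in Theorem 1 is that of Clarkson [5] and of [13]. Forcing a binary count with rapidly growing costs goes back to Klee and Minty [10], and simulating linear programs by flows to Itai [8]. Random relabeling is a standard device in oracle lower bounds.

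## 2. Bounded facility size

### 2.1. Upper bound for the threshold algorithm

Let $\beta(n,r)=\sum_{j=0}^r\binom nj$. We first show that all violated inequalities are close to the one returned.

**Lemma 1.** *Suppose $(\bar x,\bar y)$ satisfies (1), $\bar x\in[0,1]^n$, and the residual capacity inequality for $S$ is violated. Then $|S\triangle T|\le C-2$.*

*Proof.* By (3), $f=\bar y-\eta+1\in(0,1)$ is the fractional part of $\bar y$. We have $\sum_{i\in S}d_i(1-\bar x_i)<\rho(1-f)$. Each $i\in S\setminus T$ contributes at least $1-f$ to this sum, so $|S\setminus T|\le\rho-1$. By (1),

$$\sum_{i\notin S}d_i\bar x_i\le B+C\bar y-d(S)+\sum_{i\in S}d_i(1-\bar x_i)<Cf-\rho+\rho(1-f)=(C-\rho)f.$$

Each $i\in T\setminus S$ contributes more than $f$, so $|T\setminus S|\le C-\rho-1$. □

**Theorem 1.** *Suppose that adding some $D$ residual capacity inequalities to $\mathrm{LP}_0$ gives the value $\zeta$. With the threshold algorithm, $\zeta_t\ge\zeta$ for all $t\ge D\beta(n,C-2)$. If there are $m$ expandable arcs, then $\zeta_t=\zeta^*$ for all $t\ge m(n+1)\beta(n,C-2)$.*

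*Proof.* If $\zeta_t<\zeta$, the solution of $\mathrm{LP}_t$ violates one of the $D$ inequalities, say the one for $S$ on arc $a$. By Lemma 1, the algorithm returns on arc $a$ a set $T$ with $|S\triangle T|\le C-2$. Charge the round to $(a,S,T)$. No triple is charged twice, because the inequality for $T$ stays in the LP. There are at most $D\beta(n,C-2)$ triples.

For the second claim, take an optimal dual solution of the LP defining $\zeta^*$ that is supported on linearly independent rows. The inequalities of one arc involve only $n+1$ variables, so at most $m(n+1)$ residual capacity inequalities are in the support. □

### 2.2. A matching example

**Theorem 2.** *Let $n\ge2$, $C\ge3$ and $0<\epsilon\le1$. There is an instance with $n$ commodities and one expandable arc on which a single residual capacity inequality gives a value $\zeta>\zeta_0$, and on which the threshold algorithm behaves as follows. For every $t<\beta(n-1,C-2)$, the optimal solution of $\mathrm{LP}_t$ is unique and $\zeta_t-\zeta_0\le\epsilon(\zeta-\zeta_0)$.*

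*Proof.* Let $d_i=1$ for $i<n$ and $d_n=C$. Each commodity has its own origin, and all have the same destination. Two arcs enter the destination:

- the expandable arc, with $B=n$ and facility cost $h=2^{n-1}C/\epsilon$;
- a fixed bypass of capacity $(C-2)/2$.

Each origin is joined by fixed arcs to the tails of these two arcs. For $i<n$, the arc toward the bypass has capacity $1/2$, and the other arc has routing cost $\gamma_i=2^{n-1-i}$. All remaining capacities are ample, and all remaining costs are zero.

Let $w_i=d_i(1-x_i)$ be the flow of commodity $i$ on the bypass, and write $y=1/2+\tau$. Up to a constant, the objective is $h\tau-\sum_{i<n}\gamma_iw_i$. The constraints are $w\ge0$, $w_i\le1/2$ for $i<n$, and

$$(C-2)/2-C\tau\le w(N)\le(C-2)/2. \tag{4}$$

In particular, $\tau\ge0$. Let $\mathcal A$ be the family of subsets of $\{1,\dots,n-1\}$ with at most $C-2$ elements. For $A\in\mathcal A$, the residual capacity inequality for $N\setminus A$ is

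$$w(N\setminus A)\ge(C-1-|A|)(1/2-\tau). \tag{5}$$

Let $P_A$ be the point with $\tau=0$, $w_i=1/2$ for $i\in A$, $w_n=(C-2-|A|)/2$, and all other $w_i$ zero. Substitution shows that $P_A$ violates inequality (5) of a set $A'\in\mathcal A$ exactly when $A'\subseteq A$. At $P_A$ the threshold algorithm has $T=N\setminus A$, so it returns (5) for $A$.

Order $\mathcal A$ by decreasing $\gamma(A)$. We claim that $P_A$ is the unique optimum once (5) has been added for exactly the predecessors of $A$. It is feasible, since no predecessor is a subset of $A$.

Take any feasible $(w,\tau)$, and put $\delta_j=1/2-w_j\ge0$ for $j\in A$. For $i<n$ with $i\notin A$, let $A_i=\{j\in A:j<i\}\cup\{i\}$. Then

$$w(A_i)\le(|A_i|-1)/2+C\tau.$$

If $|A_i|=C-1$, this follows from (4). Otherwise $A_i$ is a predecessor of $A$, and it follows from (4) and (5). Hence $w_i\le C\tau+\sum_{j\in A,\,j<i}\delta_j$. Since $\gamma_j-\sum_{j<i<n}\gamma_i=1$, the cost of $(w,\tau)$ exceeds that of $P_A$ by at least

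$$\bigl(h-C(2^{n-1}-1)\bigr)\tau+\delta(A).$$

This is positive unless $\tau=0$ and $\delta=0$, in which case the point is $P_A$. The claim follows.

The loop therefore visits all $\beta(n-1,C-2)$ points $P_A$. Their costs differ by less than $2^{n-2}$. On the other hand, (4) and inequality (5) for $A=\emptyset$ force $\tau\ge1/(2C-2)$. The first point visited already minimizes the routing cost, so $\zeta-\zeta_0\ge h/(2C-2)>2^{n-2}/\epsilon$. □

### 2.3. Other separation algorithms

If the LP solver may return any optimal vertex, no deterministic choice of cuts lowers the exponent $C-2$ in the number of cuts. The proof introduces an idea needed in Sect. 3. A separation algorithm cannot tell a commodity that must use the arc from one that merely uses it in the current solution.

**Theorem 3.** *Let $r=C-2\ge1$, $q\ge r$ and $n=(2r^2+1)q$. Take a deterministic separation algorithm that returns at most $K$ inequalities per call. There are a unit–demand instance with $n$ commodities and one expandable arc, and a choice of optimal vertices, such that $\zeta_t=\zeta_0$ for all $t<\binom qr/(8K)$. The instance has a positive integrality gap, which a single residual capacity inequality closes.*

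*Proof.* Let $p=2r^2q$, and choose a uniformly random injection $\pi:\{1,\dots,q\}\to N$. The $p$ commodities outside its image must use the expandable arc, which has $B=p-1$. The other $q$ commodities may also use a fixed bypass of capacity $q-r$. The objective is $y$.

The load on the expandable arc is at least $p+r$. Hence $\zeta_0=1-1/C$, and the integer optimum is 1. The residual capacity inequality for the $p$ forced commodities gives $y\ge1$.

Each $r$–subset $A$ of $\{1,\dots,q\}$ defines an optimal vertex $P_A$, in which the expandable arc carries exactly the forced commodities and $\pi(A)$. An inequality (2) violated by $P_A$ has $\eta=1$, so $|S|\ge p$. Its right side is at most 1 and its left side is an integer. Thus $S$ contains only commodities carried at $P_A$, and it omits at most $r$ of them. If it omits $j$ members of $\pi(A)$, then any $P_{A'}$ that it cuts off has the other $r-j$ members in $\pi(A')$. There are at most $q^j$ such sets $A'$.

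Given the input of the algorithm at $P_A$, the set $\pi(A)$ is a uniformly random $r$–subset of the $p+r$ carried commodities. A returned inequality therefore omits $j$ of its members with probability at most $\binom rj(r/p)^j\le(2q)^{-j}$. The whole list cuts off at most $K\sum_j2^{-j}\le2K$ of the vertices $P_{A'}$ in expectation.

Fix $\pi$ so that this number, averaged over $A$, is at most $2K$. Call $P_A$ *light* if its list cuts off at most $4K$ of these vertices. At least half of the $P_A$ are light. Let the solver return a surviving light vertex whenever one exists. One exists as long as $4Kt<\binom qr/2$. □

## 3. Unbounded facility size

We now remove the dependence on ties and allow more powerful algorithms. In this section a separation algorithm may be randomized and may depend on the round number. In each call it may also receive an *advice* word in $\{0,1\}^\ell$. The advice can depend arbitrarily on the instance and on the history of the loop, so it covers $\ell$ bits of memory.

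The difficulty is that we do not know which cuts will be added. In Sect. 3.1 we construct a linear program that advances slowly under any covering constraints of a certain type. In Sect. 3.2 we embed it in a network. In Sect. 3.3 we show that, after random relabeling, a separation algorithm is very unlikely to produce a constraint of any other type.

### 3.1. A covering problem

Let $\ell\ge2$. Let $k$ be the least positive integer such that, with $C=4\ell k+2$,

$$k\ge4\ell\log_2C+5\ell. \tag{6}$$

Then $k=O(\ell\log\ell)$ and $C=O(\ell^2\log\ell)$. Divide $E=\{1,\dots,4\ell k\}$ into *blocks* $E(j,p,a)$ of $k$ consecutive elements, where $1\le j\le\ell$ and $p,a\in\{1,2\}$. The blocks appear in the lexicographic order of $(j,p,a)$. We call $j$ the *level* of the block.

Given $v\in\{0,\dots,C\}^E$, a block is *zero* if $v$ vanishes on it. We define *open* blocks as follows.

- $E(j,p,1)$ is open if $j=p=1$, or if $j>1$ and one of $E(j-1,1,p)$ and $E(j-1,2,p)$ is zero.
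- $E(j,p,2)$ is open if $E(j,p,1)$ is open and not zero.

We call $v$ a *state* if it equals $C$ on every block that is not open and if, within each block, every entry after a positive entry equals $C$.

In a state, zero blocks are open. By induction on the level, each level has at most one zero block, and its open blocks share the index $p$. So there are at most $2\ell$ open blocks. Each admits at most $1+kC\le C^2$ patterns, and whether a block is open depends only on earlier blocks. Consequently,

$$\text{there are at most } C^{4\ell}\text{ states.} \tag{7}$$

Let $b_j(v)\in\{0,1,2\}$ be the number of open nonzero blocks on level $j$. The definitions give the following fact for $j\ge1$.

$$\text{If } E(j+1,p,a) \text{ is open, then levels } 1,\dots,j \text{ have zero blocks and } b_j(v)=p-1. \tag{8}$$

The *potential* of a state is

$$\Phi(v)=\sum_{j=1}^{\ell}(2^{\ell+1-j}-1)\,b_j(v).$$

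For example, when $\ell=2$ the possible vectors $(b_1,b_2)$ are $(0,0)$, $(0,1)$, $(0,2)$, $(1,0)$, $(1,1)$, $(1,2)$, $(2,0)$, with potentials $0,\dots,6$. A state without zero blocks has $b_1=2$. Hence every state with $\Phi(v)<2^\ell$ has a zero block.

Next we generate states by linear programming. For $e\in E$, introduce continuous variables $v_e\in[0,C]$ and $z_e\in[0,1]$. Write $z(j,p,a)$ for the variable $z_e$ of the last element of $E(j,p,a)$. Put $o_{11}=1$, $o_{12}=0$, and $o_{jp}=z(j-1,1,p)+z(j-1,2,p)$ for $j>1$. Consider the system

$$\begin{aligned}
z_e&\ge1-v_e &&\text{for all } e\in E,\\
v_e&\ge C(1-z_{e-1}) &&\text{if } e \text{ is not first in its block},\\
v_e&\ge C(1-o_{jp}) &&\text{if } e \text{ is first in } E(j,p,a),\\
v_e&\ge C\,z(j,p,1) &&\text{if } e \text{ is first in } E(j,p,2).
\end{aligned} \tag{9}$$

A *covering constraint* has the form $v(U)\ge R$, with $\emptyset\ne U\subseteq E$ and $R\in\{1,\dots,C\}$. It is *typical* for a state $u$ if $u$ violates it and $U$ meets every zero block of $u$.

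**Lemma 2.** *Add any set of covering constraints to (9), and minimize $(v_1,z_1,v_2,z_2,\dots)$ lexicographically. The resulting $v$ is a state. If $e$ is the first positive element of an open block, then some added constraint has $\max U=e$ and $v(U\setminus\{e\})<R$.*

*Proof.* Each constraint of (9), and each covering constraint, is a lower bound on its last variable in the stated order. It holds when that variable is at its upper bound, for any values of the earlier variables within their bounds. So the lexicographic minimum sets each variable in turn to the largest of its lower bounds.

By induction, $v_e$ is an integer, and $z_e$ is 1 if $v_e=0$ and 0 otherwise. The second line of (9) forces the value $C$ exactly after a positive entry of the same block. Thus $z(j,p,a)$ indicates whether the block is zero. The last two lines force the first entry of a block to $C$ if the block is not open, and impose nothing otherwise. Hence $v$ is a state.

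System (9) gives no positive lower bound on the first positive entry of an open block. That entry must therefore be determined by a covering constraint. □

In particular, $\Phi(v)=0$ if no constraint is added. The next lemma says that typical constraints, however many there are, advance the potential by at most one.

**Lemma 3.** *Let $\varphi\ge0$, and suppose that each added constraint is typical for some state of potential at most $\varphi$. Then the state $v$ of Lemma 2 has $\Phi(v)\le\varphi+1$.*

*Proof.* Assume $\Phi(v)>0$. Let $j$ be the last level with $b_j(v)>0$, and let $a=b_j(v)$. Some block $E(j,p,a)$ is open and nonzero for $v$. Let $e$ be its first positive element, and take the constraint $v(U)\ge R$ supplied by Lemma 2. It is typical for a state $u$ with $\Phi(u)\le\varphi$.

Since $u(U)<C$ and $v(U\setminus\{e\})<C$, every block that meets $U$ is open for both $u$ and $v$. In particular, $E(j,p,a)$ is open for $u$. By (8), $u$ has a zero block on each of the levels $1,\dots,j-1$, and $U$ meets all of these. So each of the levels $1,\dots,j$ has a block that is open for both states. Applying (8) again gives

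$$b_i(u)=b_i(v)\qquad\text{for all } i<j.$$

If $b_j(u)\ge a$, then $\Phi(v)\le\Phi(u)$ and we are done. Otherwise, as $E(j,p,a)$ is open for $u$, we have $b_j(u)=a-1$, and this block is zero for $u$. If $j=\ell$, then $\Phi(v)=\Phi(u)+1$.

If $j<\ell$, then $E(j+1,a,1)$ is open for $u$. The set $U$ has no element on level $j+1$, so $u$ has no zero block on that level. Hence $b_{j+1}(u)=2$, and

$$\Phi(v)-\Phi(u)=(2^{\ell+1-j}-1)-2(2^{\ell-j}-1)=1.\qquad\square$$

### 3.2. The network

**Lemma 4.** *Let a nonempty polytope $Q\subseteq[0,1]^q$ be given by a rational system. Let $J\subseteq\{1,\dots,q\}$, and let $B\ge0$ and $C\ge2$ be integers. There is a unit–demand network of polynomial size, with all arcs expandable, that has a distinguished arc and a sum $\Psi$ of variables with the following properties.*

1. *The solutions of $\mathrm{LP}_0$ with $\Psi=0$ correspond bijectively to the pairs $(\xi,y)$ with $\xi\in Q$, $y\ge0$ and $\xi(J)\le B+Cy$. Each $\xi_i$ is the value of a flow variable.*
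2. *The distinguished arc has existing capacity $B$ and capacity variable $y$. In these solutions it carries $\xi_i$ units of commodity $i$ for $i\in J$, and nothing else.*
3. *$\Psi$ includes the capacity variables of all other arcs.*

*Proof.* Introduce $\xi_0=1$, and write each row as $\sum_{i\ge0}\alpha_i\xi_i\le0$ with integers $|\alpha_i|<2^L$. For $1\le s\le L$, introduce variables $\xi_{is},\xi'_{is}\in[0,1]$ with

$$\xi_{is}=\xi'_{is},\qquad \xi_{is}+\xi'_{is}=\xi_{i,s-1},$$

where $\xi_{i0}=\xi_i$. These equations force $\xi_{is}=2^{-s}\xi_i$. Divide each original row by $2^L$ and expand its coefficients in binary. Split each equation into two inequalities. Every row now has coefficients in $\{0,\pm1\}$ and an integer right side, so it can be written as

$$\sum_{i\in I^+}\xi_i+\sum_{i\in I^-}(1-\xi_i)\le\gamma.$$

Here $i$ ranges over all variables, $I^+$ and $I^-$ are disjoint, and $\gamma$ is an integer. Since $Q$ is nonempty, $\gamma\ge0$.

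Create vertex–disjoint arcs: one of existing capacity $\gamma$ for each row, and the distinguished arc. For each variable create a commodity with its own origin and destination and two designated paths. The first path traverses the arcs of the rows with $i\in I^+$, and also the distinguished arc if $i\in J$. The second traverses the arcs of the rows with $i\in I^-$. Complete both paths with private arcs of existing capacity 1. The two paths are internally disjoint.

Let $\Psi$ be the sum of all flow variables off the designated paths and all capacity variables other than $y$. If $\Psi=0$, commodity $i$ sends some amount $\xi_i$ along its first path and $1-\xi_i$ along its second. The capacity constraints are then exactly the required rows. □

We apply Lemma 4 with $B=2C-1$. Let $\lambda=1/(4C^2)$ and $M=\{1,\dots,2C+|E|\}$, and let $\pi:E\to M$ be an injection. The set $J$ consists of $M$ and two *balancing* commodities.

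The polytope $Q_\pi$ has coordinates $v_e/C$, $z_e$, and $x_i$ for $i\in J$. It is defined by (9) and

$$\begin{aligned}
x_{\pi(e)}&=1-\lambda v_e &&\text{for } e\in E,\\
x_i&=1 &&\text{for } i\in M\setminus\pi(E),\\
x_i&=\tfrac12\bigl(1-\lambda C+\lambda v(E)\bigr) &&\text{for both balancing commodities.}
\end{aligned} \tag{10}$$

For every $v\in[0,C]^E$ these flows lie in $[0,1]$, and the balancing flows lie in $[3/8,5/8]$. Their sum is

$$2C+|E|+1-\lambda C=B+C(1-\lambda).$$

So the capacity constraint of the distinguished arc reads $y\ge1-\lambda$. Changing $\pi$ only relabels the commodities in $M$, and the data of this arc do not depend on $\pi$.

The set $S^*=M\setminus\pi(E)$ has $B+1$ elements, so it has $\eta=\rho=1$. Its inequality (2) is both a residual capacity inequality and a c–strong inequality. When $\Psi=0$, it reads $y\ge1$.

**Costs.** Let $r=2|E|$ and $(\theta_1,\dots,\theta_r)=(v_1/C,z_1,v_2/C,z_2,\dots)$. The objective is

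$$W^{r+1}\Psi+W^ry+\sum_{i=1}^rW^{r-i}\theta_i. \tag{11}$$

We choose $W$ so that, whichever inequalities (2) are added, the minimizers of (11) are the lexicographic minimizers of $(\Psi,y,\theta_1,\dots,\theta_r)$.

By Cramer's rule there is an integer $\Delta$ of polynomial encoding length with the following property. At each vertex of each such LP, these criteria lie in $[0,\Delta]$ and have denominators at most $\Delta$. Distinct values of a criterion then differ by at least $\Delta^{-2}$. So for $W>\Delta^3+1$, objective (11) orders the vertices lexicographically. The optimal face is bounded, because flows are bounded and all capacity variables have positive cost. Hence any such $W$ works.

We take an integer $W>\Delta^3+1$ of polynomial encoding length that also satisfies $W\ge2^{\ell+1}/\lambda$. Call the resulting instance $I_\pi$. Its encoding length is polynomial in $\ell$.

### 3.3. Separation

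For a state $v$, let $P_\pi(v)$ be the point of the distinguished arc given by (10) and $y=1-\lambda$, with zero flow for commodities outside $J$.

**Lemma 5.** *If $P_\pi(v)$ violates inequality (2), then $S\subseteq M$ and $|M\setminus S|<C$. On the solutions with $\Psi=0$ and $y=1-\lambda$, this inequality reads $v(\pi^{-1}(S))\ge R$.*

*Proof.* By (3), $\eta=1$. Hence $|S|\ge B+1=2C$, and the right side of (2) is $R\lambda\le1/(4C)$. Every commodity outside $M$ has $1-x_i\ge3/8$, so $S\subseteq M$. It follows that $|M\setminus S|\le|E|<C$. For the last claim, substitute (10) and divide by $\lambda$. □

**Theorem 4.** *Let $\ell\ge2$. Take any separation algorithm, possibly randomized, that returns at most $2^\ell$ violated inequalities (2) per call. Suppose it sees only the data and point of the arc, the round number, and $\ell$ bits of advice. Then there is a unit–demand instance with existing capacities, of encoding length polynomial in $\ell$ and with $C=O(\ell^2\log\ell)$, on which the following holds with probability at least $1-2^{-\ell}$. For every $t\le2^\ell$:*

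1. *$\mathrm{LP}_t$ has a unique optimal solution.*
2. *This solution violates a fixed inequality that is both a residual capacity and a c–strong inequality.*
3. *$\zeta_t-\zeta_0\le2^{-\ell}(\zeta-\zeta_0)$, where $\zeta\in(\zeta_0,\zeta^*]$ is the value obtained by adding that inequality alone.*

*Proof.* Fix all random choices of the algorithm, and choose $\pi$ uniformly at random. Call $\pi$ *good* if the following holds for every round $t<2^\ell$, every advice word and every state $v$: each set $S$ returned on input $P_\pi(v)$ is such that $\pi^{-1}(S)$ meets every zero block of $v$.

We first bound the probability that $\pi$ is not good. Fix $t$, the advice word and $v$. Condition on the values $\pi(e)$ for all $e$ with $v_e>0$. These values determine $P_\pi(v)$, because every other commodity of $M$ has flow 1. They therefore determine the returned list.

The elements with $v_e=0$ are still mapped by a uniformly random injection into the remaining commodities of $M$, of which there are at least $2C$. By Lemma 5, a returned set omits fewer than $C$ of them. So it misses the image of a given zero block with probability at most $2^{-k}$.

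There are $2^\ell$ rounds, $2^\ell$ advice words, at most $2^\ell$ returned inequalities, and at most $\ell\le2^\ell$ zero blocks. By (7) and (6),

$$\Pr[\pi\text{ is not good}]\le2^{4\ell}C^{4\ell}2^{-k}\le2^{-\ell}.$$

The union bound ranges over all states and all advice words. It therefore does not matter that the ones occurring in the loop depend on $\pi$. By averaging, some fixed $\pi$ is good with probability at least $1-2^{-\ell}$ over the random choices of the algorithm. We take the instance $I_\pi$ and assume that $\pi$ is good.

We show by induction on $t\le2^\ell$ that $\mathrm{LP}_t$ has a unique optimal solution, that this solution has $\Psi=0$ and $y=1-\lambda$, and that its vector $v^t$ is a state with $\Phi(v^t)\le t$.

Consider an earlier round $s<t$. All arcs other than the distinguished one had capacity variable 0, so by (3) they received no cuts. Since $\Phi(v^s)\le s<2^\ell$, the state $v^s$ has a zero block. As $\pi$ is good, every set $\pi^{-1}(S)$ from that round is nonempty. By Lemma 5, each cut of round $s$ restricts, on $\Psi=0$ and $y=1-\lambda$, to a covering constraint that is typical for $v^s$.

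System (9) remains feasible under all these constraints. Hence the lexicographic minimum of $\mathrm{LP}_t$ has $\Psi=0$ and $y=1-\lambda$, and its $(v,z)$ is the one in Lemma 2. These values determine all other variables, so the optimum is unique. We have $\Phi(v^0)=0$ by Lemma 2, and $\Phi(v^t)\le t$ for $t\ge1$ by Lemma 3. This completes the induction and proves the first claim.

Each of these solutions has $y<1$, so it violates the inequality for $S^*$. This is the second claim.

If that inequality alone is added to $\mathrm{LP}_0$, the optimum has $\Psi=0$, $y=1$, and the same $\theta$ as in $\mathrm{LP}_0$. Thus $\zeta-\zeta_0=\lambda W^r$. Since all $\theta_i$ lie in $[0,1]$,

$$\zeta_t-\zeta_0\le2W^{r-1}\le2^{-\ell}\lambda W^r.\qquad\square$$

*Remark 1.* Theorem 4 covers the threshold algorithm and the choice of a most violated inequality under any normalization computed from the arc data and the point. It covers returning all violated residual capacity inequalities whose sets are initial segments of the sorted order of $\bar x$. It also covers exact separation of c–strong inequalities and exact separation of facets of $conv(\mathcal F_U)$. In all these cases the obstacle is a lack of information, so more computation in the separation routine does not help.

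*Remark 2.* Some limit on the information is necessary. An algorithm that knows the whole instance can compute the at most $m(n+1)$ inequalities in the proof of Theorem 1 and return those that are violated. It then reaches $\zeta^*$ within $m(n+1)$ rounds.

The proof of Theorem 4 uses existing capacities, and costs that are exponentially large although of polynomial encoding length. It does not cover algorithms that inspect the whole cut pool, add inequalities that are not currently violated, or add inequalities outside (2). Two questions remain. One is whether the bound persists for networks without existing capacities, as in the experiments of [1]. The other is whether Theorem 3 holds, for fixed $C$, when all LP optima are required to be unique.
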